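# PARALLEL GAUSS ITERATION WITHOUT DIAGONAL DOMINANCE: ORDERINGS OF POSITIVE DEFINITE MATRICES WITH SWEEP COUNTS INDEPENDENT OF SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub's Parallel Gauss method replaces factorization and substitution by iterations. For a diagonally dominant tridiagonal matrix its number of sweeps does not depend on the size $m$. We show that reordering can take the place of both dominance and sparsity.

The indices of every symmetric positive definite matrix with condition number $\kappa$ can be divided into $O(\log^2 2\kappa)$ classes so that all pivot blocks of block elimination are nearly diagonal in the spectral norm. This is a multiplicative analogue of the Kadison–Singer paving theorem. Ordinary paving can require $\kappa-1$ classes.

Given these classes, a block form of Parallel Gauss with staggered starts obtains $b$ bits in $O(\log^2 2\kappa+b)$ sweeps of exact arithmetic. In a suitable ordering, the same bound holds for Jacobi iteration on the ordinary Cholesky factor. Some matrices need $\Omega(\log\kappa)$ such Jacobi sweeps in every ordering.

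These orderings are shown to exist; we do not compute them efficiently. For the triangular systems we also prove that the ordering produced by randomly pivoted Cholesky needs $O(\log m\,\log 2\kappa+b)$ sweeps with high probability.

## TABLE OF CONTENTS

1. Introduction
2. Schedules and the Scheduled Parallel Gauss Algorithm
3. Existence of Short Schedules
4. Analysis of the Scheduled Parallel Gauss Algorithm
5. Analysis of Jacobi Iteration on the Cholesky Factor
6. An Ordering Based on Random Pivoting
7. Comparison of Orderings on Two Model Problems

## 1. INTRODUCTION

Let $Au=v$ be a linear system of size $m$. Traub [73] turned the three recurrences of Gaussian elimination into fixed point iterations which update all components at once. For diagonally dominant tridiagonal matrices, he proved that this multiplicative splitting converges at a rate independent of $m$. We ask whether such a result is possible for an arbitrary symmetric positive definite matrix.

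There are two reasons for asking.

1. Iterations of this kind are now used for general sparse matrices, both to compute factors (Chow and Patel [15]) and to solve with them (Anzt, Chow and Dongarra [15]). Chow, Anzt, Scott and Dongarra [18] found experimentally that, on positive definite problems, the success of the triangular iterations varies from matrix to matrix.

2. Good conditioning does not ensure success. There are pentadiagonal matrices with $\kappa\le81$ whose triangular iterations take $m$ sweeps in the natural order. It is therefore important to know whether the fault lies with the matrix or with the ordering.

Earlier results on elimination with nearly diagonal pivot blocks assume dominance. Heller [76] analyzed cyclic reduction for dominant block tridiagonal systems. Kyng, Lee, Peng, Sachdeva and Spielman [16] eliminate a block diagonally dominant matrix in $O(\log m)$ strongly dominant blocks.

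Without dominance, the closest results concern additive splitting. The paving theorem of Marcus, Spielman and Srivastava [15] divides a matrix into nearly diagonal *principal submatrices*. Oswald and Zhou [17] used it to find good orderings for SOR. We shall use it too, but we must control *Schur complements*, which change with every choice of pivots. We also want a number of blocks polylogarithmic in $\kappa$, which principal submatrices cannot provide.

We count sweeps and assume exact arithmetic. A factorization sweep costs a bounded number of matrix products. A substitution sweep costs one product of a factor with a vector. The factors may be dense, so the cost of a sweep does depend on $m$. We make no claim to improve the parallel complexity of dense inversion. Our subject is the convergence of the multiplicative splitting.

The results are as follows. Logarithms are to base 2, and

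$$\kappa=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)},\qquad \nu=\max_j A_{jj}(A^{-1})_{jj},\qquad 1\le\nu\le\kappa .$$

Section 2 defines a *schedule*, which is an ordered partition with nearly diagonal pivot blocks and controlled multipliers. The main result, Theorem 3.4, gives every positive definite matrix a schedule of length

$$O(\log 2\nu\,\log 2\kappa).$$

Section 4 shows that, given such a schedule, all three iterations need $O(\log 2\nu\log 2\kappa+b)$ sweeps for $b$ bits. Section 5 obtains the same bound for Jacobi iteration on the ordinary Cholesky factor, in a suitable ordering. There a weighted norm of the error is halved at every sweep.

The proof of Theorem 3.4 is not an efficient algorithm. In Section 6 we show that a standard randomized pivoting rule serves for the triangular iterations, with $\log m$ in place of $\log2\nu$.

Section 7 proves a lower bound of order $\log\kappa$. Thus the dependence on $\kappa$ in Theorems 3.4 and 5.2 is optimal for matrices with $\nu\le2$. For unrestricted $\nu$ we leave a gap between $\log\kappa$ and $\log^2\kappa$.

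## 2. SCHEDULES AND THE SCHEDULED PARALLEL GAUSS ALGORITHM

Throughout, $A$ is real, symmetric and positive definite. Norms are Euclidean or spectral, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. If $X\succeq0$, then its off-diagonal part $X-\operatorname{diag}X$ has norm at most $\|X\|$.

For disjoint index sets $J$ and $F$, let

$$A[J|F]=A_{JJ}-A_{JF}A_{FF}^{-1}A_{FJ}.$$

If $A$ is the Gram matrix of vectors $a_j$, this is the Gram matrix of the components of $a_j$, $j\in J$, orthogonal to all $a_i$, $i\in F$. It decreases when $F$ grows and increases when $A$ increases. Its spectrum lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Eliminating two sets in turn is the same as eliminating their union. Finally, if $F,J,H$ partition the indices, block inversion gives

$$A[J|F]^{-1}=A^{-1}[J|H]. \tag{2.1}$$

Let $J_1,\dots,J_T$ be an ordered partition of the indices. Empty classes are allowed. Write $J_{<s}=J_1\cup\dots\cup J_{s-1}$. The *pivot blocks* and their diagonals are

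$$B_t=A[J_t|J_{<t}],\qquad D_t=\operatorname{diag}B_t .$$

For $0<\theta<1$, the partition is a **$\theta$-schedule of length $T$** if

$$(1-\theta)D_t\preceq B_t\preceq(1+\theta)D_t\quad\text{for all }t, \tag{2.2}$$

$$A[J_t|J_{<s}]\preceq4^{t-s}D_t\quad\text{for all }s<t. \tag{2.3}$$

The block factorization is $A=L(I+E)$, where $L$ is block lower triangular and $E$ is strictly block upper triangular. Block column $s$ of $L$ is the first block column of the Schur complement left after eliminating $J_{<s}$. Thus $L_{ss}=B_s$, and

$$L_{ts}=A_{ts}-\sum_{q<s}L_{tq}E_{qs}\quad(t\ge s),\qquad L_{ss}E_{st}=L_{ts}^T\quad(t>s). \tag{2.4}$$

We iterate on these equations. The only matrices inverted are diagonal.

**Scheduled Parallel LR**

Block column $s$ of $L^{(i)}$ and block row $s$ of $E^{(i)}$ are zero for $i\le10s$. In sweep $i$, for all $s$ with $10s<i$ simultaneously, set

$$L^{(i)}_{ts}=A_{ts}-\sum_{q<s}L^{(i-1)}_{tq}E^{(i-1)}_{qs},\qquad t\ge s, \tag{2.5}$$

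$$E^{(i)}_{st}=E^{(i-1)}_{st}+\big(\operatorname{diag}L^{(i)}_{ss}\big)^{-1}\Big(\big(L^{(i)}_{ts}\big)^T-L^{(i)}_{ss}E^{(i-1)}_{st}\Big),\qquad t>s. \tag{2.6}$$

**Scheduled Parallel Gauss**

Compute $\tilde L=L^{(k)}$ and $\tilde E=E^{(k)}$. Starting from $f^{(0)}=u^{(0)}=0$, set

$$f^{(i)}=f^{(i-1)}+(\operatorname{diag}\tilde L)^{-1}\big(v-\tilde Lf^{(i-1)}\big),\qquad i=1,\dots,k, \tag{2.7}$$

$$u^{(i)}=f^{(k)}-\tilde Eu^{(i-1)},\qquad i=1,\dots,k. \tag{2.8}$$

Let $\Sigma$ be a positive diagonal matrix. Replacing $A,v$ by $\Sigma A\Sigma,\Sigma v$ preserves (2.2) and (2.3). It changes the exact and computed quantities $L,E,f,u$ into $\Sigma L\Sigma$, $\Sigma^{-1}E\Sigma$, $\Sigma^{-1}f$, $\Sigma^{-1}u$. In the analysis we may therefore scale so that every $D_t=I$. We then call $A$ *normalized*. The algorithm does not need to know this scaling.

## 3. EXISTENCE OF SHORT SCHEDULES

We use two results of Marcus, Spielman and Srivastava [15, Corollary 1.5 and Theorem 6.1].

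**Partition theorem.** Let $\sum_jy_jy_j^T\preceq I$ and $\|y_j\|^2\le\delta$. Then the indices can be divided into two sets, on each of which the sum has norm at most $(1/\sqrt2+\sqrt\delta)^2$.

The published statement has sum equal to $I$. Our form follows by adding short vectors.

**Paving theorem.** For every $\epsilon>0$ there is an integer $r(\epsilon)$ with the following property. The indices of any symmetric matrix $Q$ with zero diagonal can be divided into $r(\epsilon)$ classes $J$ such that $\|Q_{JJ}\|\le\epsilon\|Q\|$.

The construction has three layers. We first reduce to matrices $X$ for which both $X$ and $X^{-1}$ have small diagonal entries. Theorem 3.2 divides such a matrix into logarithmically many well-conditioned pivot blocks. Theorem 3.3 divides each of those into boundedly many nearly diagonal ones.

We begin with a halving step. Repeated halving is a familiar device in matrix sampling; see Cohen et al. [15]. Here it will be applied to a matrix and its inverse together.

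**THEOREM 3.1.** Let $\|z_j\|^2\le4$ for all $j$ in a finite set $V$, and put $Y(F)=\sum_{j\in F}z_jz_j^T$. Then $V$ can be divided into two sets, each of which, denoted $F$, satisfies

$$Y(F)\preceq\tfrac34\big(Y(V)+200I\big), \tag{3.1}$$

$$Y(V)+200I\preceq4\big(Y(F)+200I\big). \tag{3.2}$$

**PROOF.** Apply the partition theorem to $y_j=(Y(V)+200I)^{-1/2}z_j$, with $\delta=1/50$. Since $(1/\sqrt2+1/\sqrt{50})^2=0.72$, both sets satisfy (3.1). Applying (3.1) to the complement of $F$ gives

$$Y(V)-Y(F)\preceq\tfrac34\big(Y(V)+200I\big),$$

which rearranges to (3.2). ∎

Let $n$ be the least positive integer with $(4/3)^n\ge\kappa$. Thus $n=O(\log2\kappa)$.

**THEOREM 3.2.** Let $X$ be positive definite. Suppose that $X$ and $X^{-1}$ have norms at most $\kappa$ and diagonal entries at most 2. Then there is an ordered partition $K_1,\dots,K_{2n}$ such that

$$\|X[K_t|K_{<s}]\|\le1000\cdot5^{t-s},\qquad s\le t, \tag{3.3}$$

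and every pivot block has its spectrum in $[10^{-3},10^3]$.

**PROOF.** Choose vectors $x_j$ with Gram matrix $X$ and vectors $x_j'$ with Gram matrix $X^{-1}$. Theorem 3.1 applies to the stacked vectors $z_j=(x_j,x_j')$. Taking diagonal blocks shows that (3.1) and (3.2) then hold for each of

$$Y_0(F)=\sum_{j\in F}x_jx_j^T,\qquad Y_1(F)=\sum_{j\in F}x_j'x_j'^T .$$

Let $F_0=H_0$ be the whole index set, and divide it into $F_1$ and $H_1$. Divide $F_1$ again and call one part $F_2$. Continue in this way, and do the same with $H_1$. We obtain

$$F_1\supseteq\dots\supseteq F_n,\qquad H_1\supseteq\dots\supseteq H_n .$$

Put $F_{n+1}=H_{n+1}=\emptyset$. The partition is

$$F_n,\ F_{n-1}\setminus F_n,\ \dots,\ F_1\setminus F_2,\ H_1\setminus H_2,\ \dots,\ H_{n-1}\setminus H_n,\ H_n .$$

From (3.1),

$$\|Y_0(F_{i+1})\|-600\le\tfrac34\big(\|Y_0(F_i)\|-600\big),\qquad 0\le i<n.$$

Since $\|Y_0(F_0)\|\le\kappa$, it follows that $\|Y_0(F_n)\|\le601$. Together with (3.2), this gives

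$$Y_0(F_i)+200I\preceq5\big(Y_0(F_{i+1})+200I\big),\qquad 0\le i\le n .$$

Let $i<l\le n+1$. Iterate the last inequality from $i$ to $l$, and compress it to the orthogonal complement of the vectors $x_j$, $j\in F_l$. This annihilates $Y_0(F_l)$. The compression of $Y_0(F_i)$ has the same norm as the Gram matrix of the projected vectors. Hence

$$\|X[F_i\setminus F_l\,|\,F_l]\|\le200\cdot5^{l-i}. \tag{3.4}$$

If $s\le n+1$, then $K_{<s}=F_{n+2-s}$. Inequality (3.3) follows from (3.4) with $l=n+2-s$ and $i=\max(n+1-t,0)$. If $s>n+1$, then $K_{<s}\supseteq F_1$, and we use $l=1$, $i=0$.

In particular, the pivot blocks have norm at most 1000. The construction is symmetric under exchanging $X$ with $X^{-1}$ and reversing the partition. Therefore

$$\big\|X^{-1}[K_t\,|\,K_{t+1}\cup\dots\cup K_{2n}]\big\|\le1000 .$$

By (2.1), this matrix is the inverse of the $t$-th pivot block. ∎

Paving a matrix does not make its pivot blocks nearly diagonal. However, paving it together with its inverse improves their condition numbers, and this can be repeated.

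**THEOREM 3.3.** Let $K\ge1$ and $0<\theta<1$. There is an integer $\rho(K,\theta)$ such that every positive definite $X$ with condition number at most $K$ has an ordered partition into $\rho(K,\theta)$ classes satisfying (2.2).

**PROOF.** Let $c\le K$ be the condition number. Multiply $X$ by a scalar so that its spectrum lies in $[1,c]$. Then $X'=cX^{-1}$ also has its spectrum in $[1,c]$, and

$$X+X'\preceq(1+c)I. \tag{3.5}$$

Define $\epsilon>0$ by $(1+\epsilon)^2=1+\theta/4$. Pave the off-diagonal parts of $X$ and $X'$ to norm at most $\epsilon/2$. Also sort the indices so that, within a class, the diagonal entries of each matrix differ by at most $\epsilon/2$. Take the common refinement of these partitions. Its number of classes is bounded in terms of $K$ and $\theta$. For any class $J$ and any $i\in J$,

$$X_{JJ}\preceq(1+\epsilon)X_{ii}I,\qquad X'_{JJ}\preceq(1+\epsilon)X'_{ii}I .$$

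Order the classes arbitrarily. The pivot block $B$ on $J$ satisfies $B\preceq X_{JJ}$. By (2.1), it also satisfies $B^{-1}\preceq X'_{JJ}/c$. As in the proof of the Kantorovich inequality, (3.5) gives $X_{ii}X'_{ii}\le(1+c)^2/4$. Hence

$$\operatorname{cond}B\le\Big(1+\frac\theta4\Big)\frac{(1+c)^2}{4c}\le\Big(1+\frac\theta4\Big)\Big(1+\frac{c-1}4\Big).$$

If $c-1>\theta$, this implies $\operatorname{cond}B-1\le\frac9{16}(c-1)$.

Repeat the construction inside every pivot block whose condition number exceeds $1+\theta$. Subdividing one class leaves the other pivot blocks unchanged. After a number of rounds bounded in terms of $K$ and $\theta$, all condition numbers are at most $1+\theta$. This implies (2.2), because the diagonal entries of a symmetric matrix lie between its extreme eigenvalues. ∎

We now prove the main result.

**THEOREM 3.4.** Let $0<\theta<1$. There is a constant $C_\theta$ such that every symmetric positive definite matrix has a $\theta$-schedule of length

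$$T\le C_\theta\,\log2\nu\,\log2\kappa .$$

If an ordered partition into $h$ groups is prescribed, the schedule can be chosen to refine it, with the bound multiplied by $h$.

**PROOF.** We eliminate the indices in phases. Each phase is chosen by a maximum volume rule, of the kind used in rank revealing factorizations (Pan [00]).

At the start of a phase, let $S$ be the current Schur complement, scaled to have unit diagonal. Among subsets $V$ of the remaining indices, choose one which maximizes

$$2^{|V|}\det S_{VV}.$$

A singleton does better than the empty set, so $V$ is nonempty. Put $X=S_{VV}$. Comparing $V$ with the sets obtained by removing or adding one index gives

$$(X^{-1})_{jj}\le2\quad(j\in V),\qquad S[\{j\}|V]\le\tfrac12\quad(j\notin V). \tag{3.6}$$

The phase eliminates $V$.

By (3.6), an index $j$ which survives $p$ phases has an unscaled Schur diagonal entry at most $2^{-p}A_{jj}$. That entry is always at least $1/(A^{-1})_{jj}$. Hence $p\le\log\nu$, and there are at most $\log2\nu$ phases. If groups are prescribed, we choose $V$ within the first unfinished group. The same count then holds for each group.

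Before scaling, the eigenvalues and diagonal entries of the Schur complement lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Thus $\|X\|,\|X^{-1}\|\le\kappa$, and Theorem 3.2 applies. It divides $V$ into $2n$ coarse classes. By Theorem 3.3, each coarse class can be divided into $\rho=\rho(10^6,\theta)$ classes satisfying (2.2). Put $n$ empty classes at the start of each phase, and number all classes consecutively.

It remains to arrange (2.3). Let $s<t$, with $J_t$ nonempty.

Suppose that $s$ and $t$ belong to the same phase, and use the scaling of that phase. By (3.6), $D_t\succeq\frac12I$. The set $J_{<s}$ contains all coarse classes which precede position $s$, and the coarse positions of $s$ and $t$ differ by at most $t-s$. Here an initial empty class is counted with the first coarse class. Hence (3.3) gives

$$A[J_t|J_{<s}]\preceq2000\cdot5^{t-s}D_t .$$

Suppose instead that $s$ belongs to an earlier phase. Then $t-s>n$, and

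$$A[J_t|J_{<s}]\preceq\lambda_{\max}(A)I\preceq\kappa D_t\preceq5^{t-s}D_t .$$

In both cases the factor is at most $4^{7(t-s)}$. Move class $t$ to position $7t$, and fill the other positions with empty classes. This proves (2.3) when the earlier position is a multiple of 7. Any other position has the same preceding indices as the next multiple of 7. For it, (2.3) follows from the case just proved or from $B_t\preceq2D_t$.

The total length is at most $7(2\rho+1)\,n\log2\nu$, or $h$ times this when groups are prescribed. ∎

**COMMENT.** The theorem contains the paving theorem, so a tool of that strength is needed. Let $Q$ have zero diagonal and norm 1. Take $A=I+\eta Q$ with $0<\eta\le\frac12$, and take $\theta=\eta^2$. Then $\kappa\le3$ and $0\preceq A_{tt}-B_t\preceq2\eta^2I$. Comparing off-diagonal parts in (2.2) gives $\|Q_{tt}\|\le3\eta$.

**COMMENT.** One schedule serves a family of nearby systems, such as the slowly varying ones which motivated Traub. Let $\theta<\frac13$ and $A\preceq A'\preceq(1+\theta)A$. All Schur complements and their diagonals obey the same inequalities. Hence a $\theta$-schedule for $A$, with class $t$ moved to position $2t$, is a $3\theta$-schedule for $A'$.

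## 4. ANALYSIS OF THE SCHEDULED PARALLEL GAUSS ALGORITHM

Theorem 4.1 bounds the errors in the factors. Theorem 4.2 establishes norm reduction in the substitutions and bounds the error in the solution.

**THEOREM 4.1.** Let $A$ be normalized with respect to a $\frac1{10}$-schedule. Then Scheduled Parallel LR is well-defined. For $i\ge10s$,

$$\|L^{(i)}_{ts}-L_{ts}\|\le2^{t-s}\,2^{10s+1-i},\qquad \|E^{(i)}_{st}-E_{st}\|\le2^{t-s}\,2^{10s+1-i}. \tag{4.1}$$

**PROOF.** For $t>s$, positive definiteness and (2.3) give

$$L_{ts}B_s^{-1}L_{ts}^T\preceq A[J_t|J_{<s}]\preceq4^{t-s}I .$$

Since $\|B_s-I\|\le0.1$, all blocks of the exact factors satisfy

$$\|L_{ts}\|\le1.1\cdot2^{t-s},\qquad\|E_{st}\|\le1.1\cdot2^{t-s}. \tag{4.2}$$

This proves (4.1) for $i=10s$, when the iterates are zero.

We use induction on $i$. Let $i>10s$ and put $\epsilon=2^{10s+1-i}\le1$. For $q<s$, the last factor in (4.1) at sweep $i-1$ is

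$$\epsilon_q=2\epsilon\,2^{-10(s-q)}\le2^{-9}.$$

The error in term $q$ of (2.5) is therefore at most

$$2^{t-q}2^{s-q}\big(2.2\,\epsilon_q+\epsilon_q^2\big)\le6\epsilon\,2^{t-s}\,256^{-(s-q)}.$$

Summing over $q$ gives

$$\|L^{(i)}_{ts}-L_{ts}\|\le2^{t-s}\epsilon/40. \tag{4.3}$$

Let $\Delta=\operatorname{diag}L^{(i)}_{ss}$. By (4.3), $\|\Delta-I\|\le1/40$. Thus $\Delta$ is invertible, and

$$\|I-\Delta^{-1}L^{(i)}_{ss}\|\le\frac{0.1+2/40}{1-1/40}<0.16 .$$

From (2.4) and (2.6),

$$E^{(i)}_{st}-E_{st}=\big(I-\Delta^{-1}L^{(i)}_{ss}\big)\big(E^{(i-1)}_{st}-E_{st}\big)+\Delta^{-1}\Big(\big(L^{(i)}_{ts}-L_{ts}\big)^T-\big(L^{(i)}_{ss}-L_{ss}\big)E_{st}\Big).$$

Its norm is at most $2^{t-s}(0.16\cdot2\epsilon+2.2\,\epsilon/40)\le2^{t-s}\epsilon$. ∎

**THEOREM 4.2.** Let a $\frac1{10}$-schedule of length $T$ be given, and let $k\ge10T+6$. Then each of the iterations (2.7) and (2.8) is a contraction with factor $\frac12$ in a diagonally weighted Euclidean norm. Moreover,

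$$\|u^{(k)}-u\|\le\kappa\,2^{CT-k}\|u\|, \tag{4.4}$$

where $C$ is an absolute constant. With the schedule of Theorem 3.4, relative error $2^{-b}$ is attained in

$$O(\log2\nu\,\log2\kappa+b)$$

sweeps.

**PROOF.** First let $A$ be normalized. Let $W$ be the diagonal matrix equal to $16^{-t}$ on $J_t$. We bound the norm of a block matrix by adding the largest block norms on its block diagonals.

In (4.1) the last factor is at most $1/32$. Hence, by (4.2),

$$\|W(\tilde L-I)W^{-1}\|\le0.1+\tfrac1{32}+\big(1.1+\tfrac1{32}\big)\sum_{d\ge1}8^{-d}<0.3 .$$

Also $\|\operatorname{diag}\tilde L-I\|\le1/32$. These bounds and the corresponding sum for $\tilde E$ give

$$\big\|W\big(I-(\operatorname{diag}\tilde L)^{-1}\tilde L\big)W^{-1}\big\|\le\tfrac12,\qquad\|W^{-1}\tilde EW\|\le\tfrac12 .$$

This proves the contraction statements. The same estimates hold for the exact factors. By the Neumann series, the inverses of $L$, $\tilde L$, $I+E$ and $I+\tilde E$ all have norm at most $G=3\cdot16^T$.

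By (4.1), both $\|\tilde L-L\|$ and $\|\tilde E-E\|$ are at most $2^{11T+1-k}$. Therefore

$$\|(I+\tilde E)^{-1}\tilde L^{-1}v-u\|\le2G^3\,2^{11T+1-k}\|v\| .$$

The two contractions give

$$\|f^{(k)}-\tilde L^{-1}v\|\le2^{-k}G^2\|v\|,\qquad\|u^{(k)}-(I+\tilde E)^{-1}f^{(k)}\|\le2^{-k}G^2\|f^{(k)}\| .$$

Combining these three inequalities yields $\|u^{(k)}-u\|\le2^{CT-k}\|v\|$.

For the original matrix, $D_t\succeq\lambda_{\min}(A)I$. Undoing the normalization multiplies the last bound by at most $1/\lambda_{\min}(A)$. Since $\|v\|\le\lambda_{\max}(A)\|u\|$, (4.4) follows. ∎

## 5. ANALYSIS OF JACOBI ITERATION ON THE CHOLESKY FACTOR

Suppose now that the ordinary factorization has been computed in some ordering:

$$A=(I+N)\,\Delta\,(I+N)^T,$$

where $N$ is strictly lower triangular and $\Delta$ is diagonal. The substitutions become the following iterations, which involve neither blocks nor staggered starts.

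**Triangular Jacobi**

$$f^{(i)}=v-Nf^{(i-1)},\qquad u^{(i)}=\Delta^{-1}f^{(k)}-N^Tu^{(i-1)},\qquad i=1,\dots,k .$$

After $k$ sweeps, the initial errors have been multiplied by $(-N)^k$ and its transpose. We must therefore bound $\|N^k\|$.

We first order the indices inside a nearly diagonal block. The argument adapts the recursive paving of Oswald and Zhou [17] from the triangular part of a matrix to its Cholesky factor. Let $r=r(1/4)$.

**THEOREM 5.1.** Let $X\succeq\frac12I$ and $\|X-\operatorname{diag}X\|\le\theta\le\frac18$. Then there is an ordering in which the strictly lower part of the Cholesky factor of $X$ has norm at most $2\sqrt{2r}\,\theta$.

**PROOF.** We use induction on the size. If $X$ is diagonal there is nothing to prove. Otherwise, pave its off-diagonal part into $r$ classes with $\epsilon=1/4$. No class can contain all the indices.

Let $Z_t$ be the part of block row $t$ of the Cholesky factor to the left of the diagonal block. Whatever the orders within the classes,

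$$Z_tZ_t^T=X_{t,<t}X_{<t,<t}^{-1}X_{<t,t}\preceq2\theta^2I .$$

Thus the strictly block lower part of the factor has norm at most $\sqrt{2r}\,\theta$.

The diagonal blocks are the Cholesky factors of $B_t=X_{tt}-Z_tZ_t^T$. We have $B_t\succeq\frac12I$, and its off-diagonal part has norm at most $\theta/4+2\theta^2\le\theta/2$. Order each class by the induction hypothesis. The strictly lower parts of the diagonal blocks then contribute at most another $\sqrt{2r}\,\theta$. ∎

**THEOREM 5.2.** There is an absolute constant $C$ with the following property. Every symmetric positive definite matrix has an ordering, and a positive diagonal matrix $W$, such that

$$\|WNW^{-1}\|\le\tfrac12,\qquad\log\operatorname{cond}W\le C\log2\nu\,\log2\kappa .$$

Consequently, for all $k$,

$$\|N^k\|\le2^{\,C\log2\nu\,\log2\kappa-k}.$$

If an ordered partition into $h$ groups is prescribed, the ordering can be made to respect it, with $C$ replaced by $Ch$.

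**PROOF.** Take the schedule of Theorem 3.4 with $\theta=1/(10\sqrt{2r})$, and normalize $A$. Order each class by applying Theorem 5.1 to $B_t$. Let $\Gamma$ be the resulting Cholesky factor.

The strictly lower part of each $\Gamma_{tt}$ has norm at most $0.2$. For $t>s$,

$$\Gamma_{ts}\Gamma_{ts}^T\preceq A[J_t|J_{<s}]\preceq4^{t-s}I .$$

The diagonal entries of $\Gamma$ are at least $\sqrt{0.9}$, and $N=(\Gamma-\operatorname{diag}\Gamma)(\operatorname{diag}\Gamma)^{-1}$. With $W=16^{-t}$ on $J_t$, we obtain

$$\|WNW^{-1}\|\le1.1\Big(0.2+\sum_{d\ge1}8^{-d}\Big)<\tfrac12 .$$

Undoing the normalization changes $N$ by a diagonal similarity of condition number at most $\sqrt\kappa$. Absorb this similarity into $W$. Then $\operatorname{cond}W\le16^T\sqrt\kappa$, and the result follows. ∎

**COMMENT.** The last assertion allows sparsity to be kept. Consider any positive definite nine-point matrix on a square mesh. Nested dissection (George [73]) gives $h=O(\log m)$ groups, each consisting of the separators of one depth. The factor has $O(m\log m)$ nonzero entries whatever the order within the groups. Hence there is an ordering in which Triangular Jacobi takes $O(\log m\,\log2\nu\,\log2\kappa+b)$ sweeps, each of $O(m\log m)$ operations.

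## 6. AN ORDERING BASED ON RANDOM PIVOTING

We next consider an ordering which is obtained in the course of the factorization. The rule is studied by Chen, Epperly, Tropp and Webber [25] as a method of low rank approximation. Here it is run to completion.

**Randomly Pivoted Cholesky**

Let $S_0=A$. For $i=0,\dots,m-1$, choose the next pivot $j$ with probability $(S_i)_{jj}/\operatorname{tr}S_i$, and set

$$S_{i+1}=S_i-\frac{S_ie_je_j^TS_i}{(S_i)_{jj}} .$$

**THEOREM 6.1.** Let $A$ be symmetric positive definite, let $m\ge2$, and let $0<\delta<1$. With probability at least $1-\delta$, the factor in this ordering satisfies, for all $k$,

$$\|N^k\|\le55\,(2m/\delta)^9\,\kappa^{8\lceil\log m\rceil}\,2^{-k}.$$

Thus $O(\log m\,\log2\kappa+\log(1/\delta)+b)$ sweeps suffice, simultaneously for all right-hand sides.

**PROOF.** Put

$$\sigma_i=\frac{\|S_i\|}{\operatorname{tr}S_i},\qquad\tau=\sum_{i=0}^{m-1}\sigma_i,\qquad p=\lceil\log m\rceil .$$

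We first bound $\tau$, and then bound the powers of $N$ in terms of $\tau$. Write $S=S_i$, and let $\mathbb E_i$ denote expectation over the next pivot.

We have $S_{i+1}=S^{1/2}PS^{1/2}$, where $P=I-ww^T$ and $w=S^{1/2}e_j/\sqrt{S_{jj}}$ is a unit vector. Jensen's inequality, applied in an eigenbasis of $PSP$ on the range of $P$, gives

$$\operatorname{tr}S_{i+1}^p=\operatorname{tr}(PSP)^p\le\operatorname{tr}(PS^pP)=\operatorname{tr}S^p-\frac{(S^{p+1})_{jj}}{S_{jj}} .$$

By the power mean inequality,

$$\frac{\operatorname{tr}S^{p+1}}{\operatorname{tr}S^p}\ge\Big(\frac{\operatorname{tr}S^p}m\Big)^{1/p}\ge\frac{\|S\|}2 .$$

Hence

$$\mathbb E_i\operatorname{tr}S_{i+1}^p\le\operatorname{tr}S^p-\frac{\operatorname{tr}S^{p+1}}{\operatorname{tr}S}\le e^{-\sigma_i/2}\operatorname{tr}S^p .$$

Thus $\exp\big(\frac12\sum_{l<i}\sigma_l\big)\operatorname{tr}S_i^p$ is a supermartingale. Since $\sigma_{m-1}=1$ and $\operatorname{tr}S_{m-1}^p\ge\lambda_{\min}(A)^p$, we obtain

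$$\mathbb E\,e^{(\tau-1)/2}\le m\kappa^p. \tag{6.1}$$

Keep the original labels on the indices. If $j$ is chosen at step $i$, then column $j$ of $N$ is $n_j=Se_j/S_{jj}-e_j$. Fix a complex number $z$ with $|z|=2$. Forward substitution computes $(I+zN)^{-1}v$ by starting with $x=v$ and performing, at each pivot,

$$x\leftarrow x-z\,x_j\,n_j .$$

Now $\|n_j\|^2\le(S^2)_{jj}/S_{jj}^2\le\|S\|/S_{jj}$. Expanding the square and averaging over $j$ gives

$$\mathbb E_i\|x-zx_jn_j\|^2\le\|x\|^2+\frac{4\,|x^*(S-\operatorname{diag}S)x|+4\|S\|\,\|x\|^2}{\operatorname{tr}S}\le e^{8\sigma_i}\|x\|^2 .$$

This yields a second supermartingale, and therefore

$$\mathbb E\big[e^{-8\tau}\|(I+zN)^{-1}v\|^2\big]\le\|v\|^2 .$$

Sum over the coordinate vectors $v$, and average over the circle $|z|=2$. Parseval's identity gives, in the Frobenius norm,

$$\mathbb E\Big[e^{-8\tau}\sum_{k\ge0}4^k\|N^k\|_F^2\Big]\le m. \tag{6.2}$$

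Apply Markov's inequality to (6.1) and (6.2), each with failure probability $\delta/2$. Outside the two exceptional events,

$$\|N^k\|\le2^{-k}(2m/\delta)^{1/2}e^{4\tau},\qquad e^{4\tau}\le e^4(2m/\delta)^8\kappa^{8p}.$$

Since $e^4<55$, the theorem follows. ∎

## 7. COMPARISON OF ORDERINGS ON TWO MODEL PROBLEMS

The first model problem shows that reordering is necessary. Let $Z$ be the matrix with ones on the first subdiagonal and zeros elsewhere.

**THEOREM 7.1.** Let $A=\Gamma\Gamma^T$ with $\Gamma=(I+Z/2)^2$. Then $A$ is pentadiagonal and $\kappa\le81$. In the natural order, $\|N^k\|\ge1$ for all $k<m$.

**PROOF.** The singular values of $I+Z/2$ lie in $[\frac12,\frac32]$, so $\kappa\le3^4$. Since $N=Z+Z^2/4$, the $k$-th subdiagonal of $N^k$ consists of ones. ∎

The second model problem shows how much reordering can achieve. It also separates additive from multiplicative splitting. Let $e$ be the vector of ones.

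**THEOREM 7.2.** Let $A=I+ee^T$ and $m\ge2$, so that $\kappa=m+1$ and $\nu<2$. Then:

1. Every $\theta$-schedule has length at least $\frac12\log\kappa$.
2. In every ordering, $\|N^k\|\ge\frac12$ for $1\le k\le\frac12\log\kappa$.
3. If $\theta<\frac12$ and (2.2) is required of the principal submatrices in place of the pivot blocks, then $\kappa-1$ classes are needed.

**PROOF.** All orderings give the same matrix. After $j-1$ indices have been eliminated, the Schur complement is $I+ee^T/j$. A pivot block of size $q$ at this point has largest eigenvalue $1+q/j$. By (2.2),

$$1+q/j\le2(1+1/j)\le4 .$$

Thus $j+q\le4j$. As $j$ must rise from 1 to $m+1$, the first assertion follows.

The multipliers are $N_{ij}=1/(j+1)$ for $i>j$. Hence

$$(N^k)_{m1}=\frac12\sum_{1<j_1<\dots<j_{k-1}<m}\ \prod_{l=1}^{k-1}\frac1{j_l+1}.$$

Keep only the terms with $2\cdot4^{l-1}<j_l+1\le2\cdot4^l$. These ranges are available because $4^k\le\kappa\le2m$. The reciprocals in each range sum to at least 1. This proves the second assertion.

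A principal submatrix of size $q\ge2$ has diagonal $2I$ and largest eigenvalue $q+1\ge3$. It violates (2.2) when $\theta<\frac12$, so every nonempty class must be a singleton. ∎

Table 7.1 collects the results for the triangular systems.

**Table 7.1. Triangular Jacobi Sweeps on Positive Definite Matrices**

| Ordering | Sweeps for $b\ge2$ bits | Theorem |
|---|---|---|
| As given | $m$ on some matrices with $\kappa\le81$ | 7.1 |
| Random pivoting | $O(\log m\,\log2\kappa+b)$, with probability at least $1-1/m$ | 6.1 |
| Best ordering, upper bound | $O(\log2\nu\,\log2\kappa+b)$ on every matrix | 5.2 |
| Best ordering, lower bound | more than $\frac12\log\kappa$ on some matrices with $\nu<2$ | 7.2 |

We draw three conclusions.

1. For positive definite matrices of bounded condition number, growth of the sweep count with $m$ can always be removed by reordering.
2. Nearly diagonal blocks can cost linearly many classes in $\kappa$ under additive splitting. Under multiplicative splitting, polylogarithmically many always suffice.
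3. Among matrices with $\nu\le2$, the worst-case length of the shortest schedule has exact order $\log2\kappa$ for each fixed $\theta$. We have not determined whether the factor $\log2\nu$ is necessary in general.

## BIBLIOGRAPHY

Anzt, Chow and Dongarra [15] Anzt, H., Chow, E. and Dongarra, J., Iterative Sparse Triangular Solves for Preconditioning. Proceedings of Euro-Par 2015.

Chen, Epperly, Tropp and Webber [25] Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J., Randomly Pivoted Cholesky: Practical Approximation of a Kernel Matrix with Few Entry Evaluations. Comm. Pure Appl. Math., 78 (2025).

Chow, Anzt, Scott and Dongarra [18] Chow, E., Anzt, H., Scott, J. and Dongarra, J., Using Jacobi Iterations and Blocking for Solving Sparse Triangular Systems in Incomplete Factorization Preconditioning. J. Parallel Distrib. Comput., 119 (2018), 219–230.

Chow and Patel [15] Chow, E. and Patel, A., Fine-Grained Parallel Incomplete LU Factorization. SIAM J. Sci. Comput., 37 (2015), C169–C193.

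Cohen et al. [15] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A., Uniform Sampling for Matrix Approximation. Proceedings of ITCS 2015.

George [73] George, A., Nested Dissection of a Regular Finite Element Mesh. SIAM J. Numer. Anal., 10 (1973), 345–363.

Heller [76] Heller, D., Some Aspects of the Cyclic Reduction Algorithm for Block Tridiagonal Linear Systems. SIAM J. Numer. Anal., 13 (1976), 484–496.

Kyng, Lee, Peng, Sachdeva and Spielman [16] Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S. and Spielman, D. A., Sparsified Cholesky and Multigrid Solvers for Connection Laplacians. Proceedings of STOC 2016.

Marcus, Spielman and Srivastava [15] Marcus, A. W., Spielman, D. A. and Srivastava, N., Interlacing Families II: Mixed Characteristic Polynomials and the Kadison–Singer Problem. Ann. of Math., 182 (2015), 327–350.

Oswald and Zhou [17] Oswald, P. and Zhou, W., Random Reordering in SOR-Type Methods. Numer. Math., 135 (2017), 1207–1220.

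Pan [00] Pan, C.-T., On the Existence and Computation of Rank-Revealing LU Factorizations. Linear Algebra Appl., 316 (2000), 199–222.

Traub [73] Traub, J. F., Iterative Solution of Tridiagonal Systems on Parallel or Vector Computers. In Complexity of Sequential and Parallel Numerical Algorithms, Academic Press, 1973.
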